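# Lower bounds for the single-level and multilevel error of the proxy surface method for 3D Laplace problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proxy surface method compresses far-field blocks of Laplace kernel matrices by interpolative decomposition. For a threshold $\varepsilon$, Xing and Chow bounded the error of one such compression in 3D by $O(\varepsilon\log(1/\varepsilon))$. For a fixed separation ratio and entry bound, and for small $\varepsilon$, we show that this order is attained whichever proxy points are used. We also show that the bound does not survive the nesting in an $\mathcal H^2$ construction. On specially constructed octrees of depth $L=O(\log(1/\varepsilon))$, strong rank-revealing QR produces an error of at least $\varepsilon^{1-\gamma}$ for a fixed $\gamma>0$. For a range of smaller depths, the error can be $k^{(1+o(1))L}\varepsilon$, where the largest rank $k$ tends to infinity. This matches the elementary upper bound.

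## 1. Introduction

An $\mathcal H^2$ representation of a kernel matrix can be built from interpolative decompositions (IDs) of blocks $K(X_0,Y_0)$, where $Y_0$ lies in the far field of $X_0$. For the Laplace kernel, the proxy surface method of Martinsson and Rokhlin [1] replaces $Y_0$ by a small set $Y_p$ on a surface enclosing $X_0$. Xing and Chow [2] analyzed the method in 3D. For suitable $Y_p$, they showed that a root-mean-square error $\varepsilon$ on $Y_p$ gives an error $O(\varepsilon\log(1/\varepsilon))$ throughout the far field. They suggested that a sharper bound might exist, and they used their bound to justify a fixed number of proxy points at all levels of a hierarchy.

That bound concerns one ID. In a hierarchy, each ID sees only the points retained by the IDs below it. The resulting accumulation of error is reported to be mild in practice [3, 4]. Multilevel upper bounds for a related ID construction are given in [5], and with orthonormal bases the loss is polynomial in the depth [6].

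In this paper, we give lower bounds in both settings. They hold for a fixed separation ratio and entry bound as $\varepsilon\to0$.

- At one level, the factor $\log(1/\varepsilon)$ is necessary for every choice of $Y_p$. In the example, no approximation of the computed rank avoids it.
- In a hierarchy, there are sets of $O(\log^3(1/\varepsilon))$ points, with a suitable leaf size, on which a fixed fraction of the digits is lost. This holds for every sequence of IDs that are individually accurate, rank-revealing and of bounded entries.
- If the depth satisfies $\log\log(1/\varepsilon)\ll L\le(\log(1/\varepsilon))^{o(1)}$, the error can grow by almost the full rank per level. In particular, no bound of the form $\Lambda^L\varepsilon\,\mathrm{polylog}(1/\varepsilon)$ holds with a constant $\Lambda$.

The examples are built around the zero set of a harmonic polynomial, since a skeleton inside that set cannot reproduce a source outside it. We use the connection between such zero sets and the zeros of Legendre functions, which appears in Armitage [7] and in Mangoubi and Weller Weiser [8].

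## 2. Background

Let $K(x,y)=1/|x-y|$ and $b=\log(1/\varepsilon)$. For point charges $q=(q_x)$, write $\Phi_q=\sum_xq_xK(x,\cdot)$. Sources lie in a ball of radius $r_1$. The proxy surface $\Gamma$ is the concentric sphere of radius $r_2=\beta r_1$, and the far field $\mathcal Y$ consists of $\Gamma$ and its exterior.

We fix $\beta>1$ and an entry bound $C\ge1$. The letters $A$ and $a$ denote large and small positive constants that may change from line to line. These, and the constants in $O(\cdot)$, depend only on $\beta$ and $C$.

The proxy surface method computes an ID $K(X_0,Y_p)\approx UK(X_{\rm rep},Y_p)$ with row errors at most $\varepsilon\sqrt{|Y_p|}$, and uses the same $U$ and $X_{\rm rep}$ on all of $\mathcal Y$. If equal-weight quadrature on $Y_p$ is exact to degree $2c$, the error in row $i$ satisfies [2, Proposition 1]

$$|e_i(y)|\le(c+1)\varepsilon+(c+2)\frac{1+C|X_{\rm rep}|}{r_2-r_1}\beta^{-c-1},\qquad y\in\mathcal Y.\tag{1}$$

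When $|X_0|$ and $1/r_1$ are $O(1/\varepsilon)$, a choice $c=O(b)$ makes this $O(b\varepsilon)$.

The ID is computed by strong rank-revealing QR (sRRQR) [9, Algorithm 5]. For a matrix with $n$ rows and singular values $\sigma_i$, it raises the rank $k$ one step at a time until all residual rows are below the threshold. Two properties hold at every rank.

- The entries of $U$ are bounded by $C$, and no exchange of one row increases the volume of the skeleton by a factor above $\sqrt2\,C$.
- The skeleton has smallest singular value at least $\sigma_k/(Cn)$, and the residual has 2-norm at most $Cn\sigma_{k+1}$.

For the hierarchical method, let $X$ lie in a cube $Q_0$ of diameter 1. Form an octree of depth $L$ by splitting each cube that has more than $n_0$ points. A cube $Q$ has $r_1=\frac12\operatorname{diam}Q$, which determines $\Gamma_Q$ and $\mathcal Y_Q$. The far field of a cube is contained in that of each child. The candidate set $X_Q$ is $X\cap Q$ for a leaf, and otherwise the union of the children's skeletons. An ID selects a skeleton $S_Q\subset X_Q$ and coefficients $u_{xs}$.

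Put $G=b^{10}$. We call a run *admissible* if, for every $Q$, every $x\in X_Q$ and all charges $q$ on $S_Q$,

$$|u_{xs}|\le C,\qquad \sup_{\mathcal Y_Q}\Big|K(x,\cdot)-\sum_{s\in S_Q}u_{xs}K(s,\cdot)\Big|\le\frac{G\varepsilon}{\operatorname{diam}Q},\qquad \max_{\Gamma_Q}|\Phi_q|\ge\frac{\varepsilon}{G}\|q\|_\infty.\tag{2}$$

For $|X|\le b^4$ and $L\le b$, the method of [2] is admissible with any thresholds between $\varepsilon$ and $\varepsilon/\operatorname{diam}Q$. The second condition follows from (1). For the third, sRRQR did not stop at the preceding rank, so its skeleton has smallest singular value at least $\varepsilon\sqrt{|Y_p|}/(Cn)^2$.

If all ranks are at most $k$, where $k\ge2$, each ID multiplies the 1-norm of a charge vector by at most $Ck$. The error of the composed IDs on $\mathcal Y_{Q_0}$ is therefore at most

$$\sum_{j=0}^L(Ck)^{L-j}2^jG\varepsilon\le(L+1)G(Ck)^L\varepsilon.\tag{3}$$

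We study two questions: (a) whether the factor $c+1$ in (1) is necessary, and (b) whether the factor $k^L$ in (3) is necessary.

One interpolation estimate is used for both. If $n+1$ nodes in a fixed bounded subset of $\mathbb C$ satisfy $|z_i-z_j|\ge a|i-j|/n$, their Lagrange polynomials have coefficients at most $A^n$. Indeed, the denominators are at least $(a/n)^ni!(n-i)!\ge(a/2e)^n$.

## 3. Main result for one level

Take $\Gamma$ to be the unit sphere, with normalized surface measure. Let $(r,\theta,\phi)$ be spherical coordinates about $e_3$, and let $P_l$ be the Legendre polynomials. By a theorem of Holt and Ille (see [8, Theorem 2]), $P_l(1/\sqrt3)=0$ only for $l=2$. Since $(2\sqrt3)^lP_l(1/\sqrt3)$ is an integer,

$$|P_l(1/\sqrt3)|\ge(2\sqrt3)^{-l},\qquad l\ne2.\tag{4}$$

**Proposition 1.** *For small $\varepsilon$, there is a set $X_0=S\cup\{x^*\}\subset B(0,1/\beta)$ of $O(b^2)$ points, with $x^*\notin S$, such that*

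1. *the $L^2(\Gamma)$ distance from $K(x^*,\cdot)$ to the span of the $K(s,\cdot)$, $s\in S$, is at most $\varepsilon/(2C)$;*
2. *$\max_\Gamma|\Phi_q|\ge ab\varepsilon$ for all charges $q$ on $X_0$ with $\|q\|_1=1$.*

*Proof.* Let $\eta$ be a small constant, and put $m=\lfloor b/(20\log(1/\eta))\rfloor$ and $R=40m$. The constants $A$ in this proof do not depend on $\eta$. On $\Gamma$, define

$$f=5P_2(\cos\theta)+m^2P_{4m}(\cos\theta)\left(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\right)^4=\sum_l(2l+1)f_lP_l(\cos\theta).$$

The second term contains only degrees $2m+2\le l\le6m-2$, and its modulus is at most $m^2\min(1,(\pi/m\theta)^4)$. Hence $f_2=1$ and $|f_l|\le\|f\|_1\le A$. The Cauchy–Schwarz inequality gives $\|f\|_2\ge f(e_3)/(6m)\ge m/6$. For $r\le1/2$, the potential of $f$ is

$$\psi(x)=\langle K(x,\cdot),f\rangle=\sum_lf_lr^lP_l(\cos\theta)=r^2P_2(\cos\theta)+O(r^{2m+2}).$$

Put $\lambda=\varepsilon/(4C\|f\|_2)$. Choose $x^*=te_3$ with $0<t\le Am\varepsilon^{1/2}$ and $\psi(x^*)=\lambda\|f\|_2^2$.

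Let $\rho_i=\eta(1+i/R)$ for $0\le i\le R$. By the intermediate value theorem, $\psi$ vanishes on a circle $r=\rho_i$, $\theta=\theta_i$ with $|\cos\theta_i-1/\sqrt3|\le A(2\eta)^{2m}$. Place $R+1$ equispaced points on each circle. Up to degree $R$, a unit charge shared equally among the points of circle $i$ has potential $\sum_l\rho_i^lP_l(\cos\theta_i)P_l(y_3)$ on $\Gamma$.

Consider the matrix with entries $(\rho_i/\eta)^lP_l(\cos\theta_i)$ and rows $0\le l\le R$, $l\ne2$. With $1/\sqrt3$ in place of $\cos\theta_i$, it has a right inverse of norm at most $A^R$, by (4) and the interpolation estimate. The replacement changes the matrix by at most $A^R\eta^{2m}$. For small $\eta$, the matrix itself thus has a right inverse of norm at most $A^R$.

We can therefore choose charges $\mu$ on the circles such that

$$e=K(x^*,\cdot)-K(0,\cdot)-\Phi_\mu$$

agrees with $\lambda f$ in every degree $l\le R$ except possibly $l=2$. For small $\eta$, we have $A^R\le\eta^{-m}\le\varepsilon^{-1/20}$, and so

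$$\|\mu\|_1\le A^R(t/\eta+\lambda\eta^{-6m})\le\varepsilon^{1/3}.$$

Since $\psi$ vanishes at the origin and on the circles, $\langle e,f\rangle=\psi(x^*)=\langle\lambda f,f\rangle$. This forces agreement in degree 2 as well. The degrees above $R$ contribute at most $A(2\eta)^R=O(\varepsilon^{3/2})$. Thus $\|e\|_2\le\varepsilon/(4C)+O(\varepsilon^{3/2})$.

We now remove redundant points by a maximum-volume argument, as in [9]. Among sets consisting of the origin and some of the circle points, choose $S$ to maximize $\varepsilon^{-3|S|/4}$ times the volume spanned by the $K(s,\cdot)$ in $L^2(\Gamma)$. Adding, deleting and exchanging a point give, respectively, the following facts.

- The function of each circle point is within $\varepsilon^{3/4}$ of the span.
- Each $K(s,\cdot)$ with $s\in S\setminus\{0\}$ is at distance at least $\varepsilon^{3/4}$ from the span of the others.
- The projection of the function of a circle point has coefficients bounded by 1 at all $s\ne0$.

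Every $K(s,\cdot)$ has mean 1, which controls the coefficient at the origin. Consequently each projection has coefficient 1-norm at most $3|S|$, and

$$\|q\|_1\le2|S|\varepsilon^{-3/4}\|\Phi_q\|_2\quad\text{for charges }q\text{ on }S.\tag{5}$$

Projecting $\Phi_\mu$ changes $e$ by at most $\varepsilon^{13/12}$. We obtain charges $\nu$ on $X_0$ with $\nu_{x^*}=1$, $\|\nu\|_1\le3$ and $\|\Phi_\nu\|_2\le\varepsilon/(2C)$. This proves the first claim.

Let $\|q\|_1=1$. If $|q_{x^*}|\le1/4$, applying (5) to $q-q_{x^*}\nu$ gives $\|\Phi_q\|_2\ge\varepsilon^{3/4}/(8|S|)-\varepsilon\ge b\varepsilon$. Otherwise, because $\psi$ vanishes on $S$,

$$\max_\Gamma|\Phi_q|\ge\frac{|\langle\Phi_q,f\rangle|}{\|f\|_1}\ge\frac{\psi(x^*)}{4\|f\|_1}=\frac{\varepsilon\|f\|_2}{16C\|f\|_1}\ge ab\varepsilon.\qquad\square$$

Averaging over rotations transfers Proposition 1 to an arbitrary proxy set.

**Theorem 1 (Lower bound for one level).** *For small $\varepsilon$ and every finite nonempty $Y_p\subset\Gamma$, there is a set $X_0\subset B(0,1/\beta)$ of $O(b^2)$ points for which sRRQR with precision $\varepsilon\sqrt{|Y_p|}$ returns a rank below $|X_0|$. Every approximation of $K$ on $X_0\times\Gamma$ of rank below $|X_0|$ has maximum error at least $a\varepsilon\log(1/\varepsilon)$.*

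*Proof.* The mean square of $\Phi_\nu$ on $Y_p$, averaged over all rotations of $X_0$, equals $\|\Phi_\nu\|_2^2$. For some rotation, omitting $x^*$ therefore leaves a residual of norm at most $\varepsilon\sqrt{|Y_p|}/(2C)$. At rank $|X_0|-1$, the residual norm is the volume of all rows divided by that of the skeleton. If sRRQR reaches this rank, its residual is thus at most $\sqrt2\,C$ times that for $x^*$, and it stops.

The rows of any approximation of rank below $|X_0|$ are annihilated by some $q$ with $\|q\|_1=1$. Its maximum error is at least $\max_\Gamma|\Phi_q|$. $\square$

## 4. Main result for the hierarchy

Choose coordinates in which a main diagonal of $Q_0$ runs from $0$ to $e_3$, and put $Q_j=2^{-j}Q_0$. Write $x=(x_1,\zeta)$ with $\zeta=x_3+ix_2$. Polynomials on the $\zeta$-plane are real polynomials in $x_2$ and $x_3$.

We construct a harmonic polynomial $h$ that vanishes on the plane $x_1=0$ and on certain cones. At each level, a cluster $T_j$ of about $N^2$ points has alternate points lifted slightly off the plane. The many small lifts in $T_{j-1}$ can together replace one much larger lift in $T_j$. The entry bound then forces the ID to keep $T_{j-1}$ and discard $T_j$. The maximum of $|h|$ on the skeleton thereby falls by a factor of order $N^2$ per level.

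### 4.1. Points on the cones

Let $h_l=x_1r^{l-1}P_l'(\cos\theta)/P_l'(1)$. This is the solid harmonic of degree $l$ with azimuthal factor $\cos\phi$, normalized by $\partial_1h_l(ze_3)=z^{l-1}$. The next lemma is a 3-adic variant of the dyadic method in [8].

**Lemma 1.** *There are $d\ge4$ and angles $\theta_0,\theta_1\in(0,\arctan\sqrt2)$ such that $P_d'(\cos\theta_0)=P_d'(\cos\theta_1)=0$ and*

$$\max_{i=0,1}|P_l'(\cos\theta_i)|/P_l'(1)\ge A^{-l}\quad\text{for all }l\ge1,\ l\ne d.$$

*Proof.* Take $\tan^2\theta_0=4/3$. Expanding $h_{n+1}$ in powers of $x_1^2+x_2^2$ and $x_3$ gives

$$\frac{P_{n+1}'(\cos\theta_0)}{P_{n+1}'(1)}=\omega_n\cos^n\theta_0,\qquad\omega_n=\sum_{j\le n/2}\frac{n!\,(-1/3)^j}{j!(j+1)!(n-2j)!}.$$

Here $\omega_3=0$, while $\omega_0,\omega_1,\omega_2,\omega_9,\omega_4,\omega_5$ equal $1,1,\frac23,3,-\frac79,-\frac{11}9$. Write $n=2J+e$ with $e\in\{0,1\}$. Dividing the sum by its last term gives

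$$\sum_{i\ge0}\frac{(-3)^i}{(2i+e)!}(J)_i(J+1)_i,$$

where $(J)_i$ is the falling factorial.

The number $3^i/(2i+e)!$ is a 3-adic integer. For $J=J_0+3s$, the polynomial $(J)_i$ belongs to $3^{\lfloor i/3\rfloor}\mathbb Z[s]$. On each residue class of $n$ modulo 6, the sum is therefore a power series in $s$ whose coefficients tend to zero 3-adically. The listed values show that none of the six series is zero. Strassmann's theorem [10, Chapter 4] states that such a series has finitely many zeros in $\mathbb Z_3$.

Let $d$ be the largest $l$ with $\omega_{l-1}=0$. For $l>d$, the bound holds because $3^{\lfloor n/2\rfloor}\omega_n$ is an integer. Let $\cos\theta_1$ be the largest zero of $P_d'$. By interlacing, it is not a zero of $P_l'$ for $1\le l<d$. $\square$

Set $h=h_d$ and $\Omega=B(e_3/2,(1+\beta)/4)$. Values on the two cones relate the normal derivatives at the center and at the far corner of $Q_0$.

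**Proposition 2.** *There is a constant $\eta\in(0,1/4)$ such that, for each large integer $M$, there is a set $Z(M)\subset Q_0$ of $O(M^2)$ points on which $\eta\le|x|\le2\eta$, $h=0$ and $\operatorname{Re}\zeta^M=0$, and*

$$|\partial_1H(e_3)-2^{d-1}\partial_1H(e_3/2)|\le A^M\max_{Z(M)}|H|+Ae^{-aM}\sup_\Omega|H|$$

*for every bounded harmonic function $H$ on $\Omega$.*

*Proof.* The edges of $Q_0$ at the origin make the angle $\arctan\sqrt2$ with $e_3$. Each cone $\theta=\theta_i$ therefore has an arc of rays pointing into $Q_0$. On a closed subarc, $\arg\zeta=\arctan(\tan\theta_i\sin\phi)$ has nonzero derivative in $\phi$. For $R=\lfloor aM\rfloor$, we can thus select $4R+1$ rays on each cone with $\operatorname{Re}\zeta^M=0$ and azimuths at least $a/R$ apart. On each ray, take $2R+1$ equispaced radii from $\eta$ to $2\eta$. This defines $Z(M)$. Until $\eta$ is fixed, the constants are independent of it.

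Assume $\sup_\Omega|H|=1$ and put $\mu=\max_{Z(M)}|H|$. Expand $H$ in solid harmonics at the origin, and let $\alpha_l$ be the coefficient of $h_l$. The truncation at degree $2R$ is bounded by $\mu+A^R\eta^{2R}$ on $Z(M)$. On either cone, its coefficient of $(r/\eta)^l\cos\phi$ is $\alpha_l\eta^l\sin\theta_i\,P_l'(\cos\theta_i)/P_l'(1)$. Interpolation in $r/\eta$ and $e^{i\phi}$, together with Lemma 1, gives

$$|\alpha_l|\le\xi:=A^R(\eta^{-R}\mu+\eta^R),\qquad1\le l\le R,\ l\ne d.$$

The function $g(z)=\partial_1H(ze_3)$ has Taylor series $\sum_l\alpha_lz^{l-1}$ at 0. Expanding $H$ at the center of $\Omega$ shows that $g$ is holomorphic and bounded by $A$ on the disk $|z-\frac12|<(3+\beta)/8$. This disk contains $0$, $\frac12$ and $1$.

On the disk, $g-\sum_{l\le R}\alpha_lz^{l-1}$ is bounded by $A+A^R\xi$ and vanishes to order $R$ at 0. The Schwarz lemma gives $|g(z)-\alpha_dz^{d-1}|\le Ae^{-aR}+A^R\xi$ for $z=\frac12,1$. Eliminate $\alpha_d$, and fix $\eta$ so small that the resulting term $A^R\eta^R$ is at most $2^{-R}$. $\square$

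### 4.2. The point set

Let $N$ and $L$ be integers with

$$6C\le N\le b^{1/7},\qquad A_1\log b\le L\le\kappa b/N^3,\tag{6}$$

where $A_1$ is a large constant and $\kappa$ a small one. We use two planar configurations.

The first is the Chebyshev grid $\mathcal T$, with points

$$\tau=-3+\cos(\mu\pi/N)+i\cos(\nu\pi/N),\qquad0\le\mu,\nu\le N.$$

Put $q_\tau=2N^{-2}(-1)^{\mu+\nu}\chi_\mu\chi_\nu$, where $\chi_0=\chi_N=\frac12$ and the other $\chi_\mu$ equal 1. Give $\tau$ the label $\sigma_\tau=1$ if $q_\tau>0$, and $\sigma_\tau=0$ otherwise. Then $\sum q_\tau\sigma_\tau=1$.

The functional $g\mapsto\sum q_\tau g(\tau)$ is a multiple of the $N$th divided difference in both variables, so it annihilates polynomials of total degree at most $2N-1$. Conversely, if $|v_\tau|\le2$ and $\sum q_\tau v_\tau=0$, the tensor-product interpolant of $v$ has total degree at most $2N-1$ and coefficients bounded by $e^{O(N^2)}$.

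The second is a stretched configuration of Bojanov and Xu [11]. With $m=4N$, the set $\mathcal F$ consists of the points

$$\varphi=2^s\Big(\cos\frac{2\pi t}{m+1}+i(m+1)\sin\frac{2\pi t}{m+1}\Big),\qquad0\le s\le m/2,\quad0\le t\le m.$$

It is unisolvent for total degree $m$. Its Lagrange polynomials $g_\varphi$ have coefficients bounded by $e^{O(N^2)}$, and

$$|g_\varphi(0)|\le1/(8C).\tag{7}$$

To verify this, undo the stretching and take a discrete Fourier transform on each circle. Each residue of $\mu-\nu$ modulo $m+1$ contains $m/2+1$ monomials $\zeta^\mu\bar\zeta^\nu$ of degree at most $m$. Their degrees are distinct because $m+1$ is odd. The interpolation problem thus splits into Vandermonde systems with distinct integer nodes $2^{\mu+\nu}\le2^m$. This gives unisolvence and the coefficient bound.

The mean over a circle is a polynomial of degree at most $m/2$ in the squared radius. Extrapolating it to radius zero gives

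$$|g_\varphi(0)|=\frac1{m+1}\prod_{s'\ne s}|1-4^{s-s'}|^{-1}\le\frac3{2(m+1)},$$

which proves (7).

Define the scales $\delta=\varepsilon^{1/(8N+1)}$, $D_F=\delta^2$ and $D_T=\varepsilon^{2/(4N-1)}\le\delta^4$. For both $(D,n)=(D_T,2N-1)$ and $(D,n)=(D_F,4N)$,

$$D^{n+1}\le\varepsilon\delta,\qquad D^{-n}\le\delta/\varepsilon.\tag{8}$$

Put

$$\Lambda=\frac{N^2}{16C}>2,\qquad W=\lceil4\log_2G\rceil,\qquad w_j=(2^d\Lambda)^{j-W}G^2\varepsilon.$$

Let $M_j$ be the least power of 3 exceeding $A_0j\log N$, for a large constant $A_0$. For $W\le j\le L$, define

$$T_j=2^{-j}\{(w_j\sigma_\tau,1+D_T\tau):\tau\in\mathcal T\},\qquad F_j=2^{-j}\{(0,1+D_F\varphi):\varphi\in\mathcal F\},$$

and $Z_j=2^{-j}Z(M_j)$. For other $j$, these sets are empty.

Let $E=N^2(L+\sqrt b\log b)$, and call a quantity *negligible* if its modulus is at most $\delta e^{O(E)}$. The implied constants will not depend on $\kappa$. By (6), $E\le18\kappa\log(1/\delta)$ for small $\varepsilon$. We choose $\kappa$ last, so that every negligible quantity below is at most $\delta^{1/2}$, which tends to zero. Note that $G$, $2^L$ and $w_j/\varepsilon$ are at most $e^{O(E)}$.

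Seen from its corner $e_3$, the cube $Q_0$ locally contains the circular cone of slope $1/\sqrt2$ about $-e_3$, and is contained in the cone of slope $\sqrt2$. Points of $\mathcal T$ have slope at most $1/2$, and $w_j\ll D_T$. Points of $\mathcal F$ with negative real part have slope at least $(m+1)\tan\frac\pi{m+1}>\sqrt2$. Hence

$$T_j\subset Q_j\setminus Q_{j+1},\qquad F_j\subset Q_{j-1}\setminus Q_j.$$

Let $X$ be the union of all $T_j$, $F_j$ and $Z_j$. Consider the tree in which exactly $Q_0,\dots,Q_{L-1}$ are split, and let $n_0$ be the largest number of points in a leaf. Add points to $X\cap Q_L$, on a ray through a point of $Z(M_W)$, until $Q_L$ has $n_0$ points. This tree is then the octree with leaf size $n_0$. We have

$$|X|=O(LN^2+L^3\log^2N)=O(b^3),\tag{9}$$

and $h$ vanishes on $X$ except at the points of the $T_j$ with label 1.

### 4.3. Points that must be retained

Fix an admissible run. Working *in units of level $j$* means multiplying all coordinates by $2^j$.

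Let $H=\sum H_l$ be a harmonic polynomial, expanded in homogeneous terms about the center $c_Q$ of $Q$. Inside $\Gamma_Q$, it is the potential of the surface density $(4\pi r_2)^{-1}\sum(2l+1)H_l$. On $\Gamma_Q$, we have $|H_l|\le(2l+1)2^{-l}\max_{B(c_Q,2r_2)}|H|$. The total variation of the density is therefore at most $Ar_2\max_{B(c_Q,2r_2)}|H|$, and (2) gives

$$\Big|H(x)-\sum_{s\in S_Q}u_{xs}H(s)\Big|\le AG\varepsilon\max_{B(c_Q,2r_2)}|H|,\qquad x\in X_Q.\tag{10}$$

**Proposition 3.** *Let $x\in X_Q$, and consider either of the following cases:*

- *$x\in T_j$, $Q\subset Q_j$ and $i=j+1$;*
- *$x\in F_j$ and $i=j$, with $Q\subset Q_{j-1}$ if $j>W$.*

*If $S_Q$ contains at most two points of $T_i$ and none of $T_{i'}$ for $i'>i$, then $x\in S_Q$.*

*Proof.* Use units of level $j$. If $x\in F_j$ corresponds to $\varphi$, take $g=g_\varphi$ and $D=D_F$. If $x\in T_j$ corresponds to $\tau_0$, take $D=D_T$ and let $g$ interpolate $v_\tau=\mathbf 1_{\tau=\tau_0}-q_{\tau_0}\sigma_\tau$. These data satisfy $\sum q_\tau v_\tau=0$.

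Put $J=\lceil\sqrt b\rceil$ and $M=M_{j+J}$. Let $V$ consist of the $\zeta$-coordinates of the points of $T_{j'}\cup F_{j'}$ with $j-1\le j'\le j+J$ and $j'\ne j$. For $z\in V$, we have $|z|\le3$ and $|1-|z|^2|\ge\frac12$. Define

$$f(\zeta)=\operatorname{Re}(\zeta^M)\,|\zeta|^{2J}\,g\Big(\frac{|\zeta|^2-1}{2D}+\mathrm i\,\frac{\operatorname{Im}\zeta^M}{MD}\Big)\prod_{z\in V}\frac{|\zeta|^2-|z|^2}{1-|z|^2},$$

and its harmonic extension

$$H_0(x_1,\zeta)=\sum_{l\ge0}\frac{(-1)^lx_1^{2l}}{(2l)!}\Delta_\zeta^lf(\zeta).$$

Their degree is $O(N^2(j+J))$. Let $\|\cdot\|$ denote the sum of the moduli of the monomial coefficients, which is submultiplicative. By (8),

$$\|H_0\|\le2^{\deg f}\|f\|\le(\delta/\varepsilon)e^{O(N^2(j+J))}.\tag{11}$$

If $Q\subset Q_{j-1}$, the ball in (10) lies within distance $A$ of the origin. If $j=W$, it lies within distance $A2^W$, and $WN^2(W+J)=O(E)$. In either case, the right side of (10) is negligible for $H_0$.

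We next evaluate $H_0$ on $X\cap Q$.

*Points on the cones.* The function $f$ is odd under reflection in each line of $\{\operatorname{Re}\zeta^M=0\}$, so $H_0$ vanishes on the corresponding planes. Since $M/M_{j'}$ is an odd integer for $j'\le j+J$, these planes contain the sets $Z_{j'}$ with $j'\le j+J$. They also contain the points added to $Q_L$.

*Deep points.* Sets with index above $j+J$ lie within distance $2^{-J}$ of the origin. As $H_0$ has no terms of degree below $2J$, its values there are at most $2^{-2J^2}\|H_0\|\le\varepsilon\|H_0\|$. This is negligible.

*The remaining clusters.* These have $|x_1|\le\varepsilon e^{O(E)}$, so (11) shows that $H_0-f$ is negligible on them. On $V$, the function $f$ vanishes. At $\zeta=1+Du$ with $|u|\le e^{O(N)}$, the argument of $g$ is $u+O(MD|u|^2)$, and the product of the other factors differs negligibly from 1. Thus $f(\zeta)-g(u)$ is negligible. When $x\in F_j$, this applies also to $T_j$, where $u=D_T\tau/D_F$ is negligible.

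If $x\in F_j$, set $H=H_0$. If $x\in T_j$, set $H=H_0+q_{\tau_0}h/w_j$. Since $w_j\ge G^2\varepsilon$, the added term contributes at most $A/G$ to the right side of (10). Up to negligible errors, $h/w_j$ equals $\sigma_\tau$ on $T_j$ and $\Lambda\sigma_\tau$ on $T_{j+1}$. Also $|q_{\tau_0}|\Lambda\le1/(8C)$.

In both cases, using (7) and ignoring negligible errors, $H(x)=1$, $|H|\le1/(8C)$ on $T_i$, and $H=0$ at all other points of $S_Q$. If $x\notin S_Q$, then (10) gives $1\le2C/(8C)+o(1)$, a contradiction. $\square$

### 4.4. Points that must be discarded

**Proposition 4.** *Let $W\le j\le L$. Suppose that $Q=Q_{j-1}$, or that $j=W$ and $Q=Q_i$ with $i<W$. If $F_j\subset X_Q$, then $S_Q$ contains at most two points of $T_j$. It contains none in either of the following cases:*

1. *$j>W$ and $F_j\cup T_{j-1}\subset S_Q$;*
2. *$j=W$, $Q=Q_0$ and $F_W\subset S_Q$.*

*Proof.* Let $x\in S_Q\cap T_j$. By the last condition in (2), the functional $\Phi_q\mapsto q_x$ has norm at most $G/\varepsilon$ in the maximum norm on $\Gamma_Q$. The Hahn–Banach theorem represents it by a measure on $\Gamma_Q$ of total variation at most $G/\varepsilon$. The potential $H$ of this measure satisfies

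$$H(x)=1,\qquad H=0\ \text{ on }S_Q\setminus\{x\}.$$

For every cube $Q'\subset Q$ of the tree, (2) gives

$$\max_{X_{Q'}}|H|\le C|X|\max_{S_{Q'}}|H|+2^LG^2.$$

Hence $|H|\le e^{O(E)}$ on $X_Q$, which contains $F_j$. In case 1, the same bound holds on $Z_{j-1}$, because its points lie in leaves $O(1)$ levels below $Q$.

Use units of level $j-1$. Then $T_j$ and $F_j$ lie near $e_3/2$, while $T_{j-1}$ lies near $e_3$. On $\Omega$, the function $H$ is harmonic and bounded by $\mathcal M=A2^jG/\varepsilon$. At a small distance $\varrho$ from either point, its Taylor remainder after degree $n$ is at most $\mathcal M(A\varrho)^{n+1}$.

Apply interpolation on $F_j$ to the Taylor polynomial of degree $4N$ of $H(0,\cdot)$. Its remainder is negligible by (8). Since $|H|\le e^{O(E)}$ on $F_j$, replacing the weights $g_\varphi(D_T\tau/D_F)$ by $g_\varphi(0)$ also has a negligible effect. The lift off the plane can be replaced by its linear term at $e_3/2$, with the negligible error $A\mathcal Mw_jD_T$. Thus, at a point $z\in T_j$ with label $\sigma$,

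$$H(z)=\sum_\varphi g_\varphi(0)H(z_\varphi)+\tfrac12w_j\sigma\,\partial_1H(e_3/2)+\text{negligible},\tag{12}$$

where the $z_\varphi$ are the points of $F_j$.

By (12), $H=1+o(1)$ at every point of $T_j$ with the same label as $x$. No such point other than $x$ can lie in $S_Q$, which proves the first claim. In cases 1 and 2, the sum in (12) vanishes, so

$$\tfrac12w_j|\partial_1H(e_3/2)|\ge1-o(1).\tag{13}$$

In case 2, $|\nabla H|\le AG/\varepsilon$ on $Q_0$ in the original units. The left side of (13) is then at most $AG^32^{-W}\le A/G$, a contradiction.

In case 1, sum the values of $H$ on $T_{j-1}$ with the weights $q_\tau$. These weights annihilate the planar Taylor polynomial of degree $2N-1$, and $\sum q_\tau\sigma_\tau=1$. By (8), the sum equals $w_{j-1}\partial_1H(e_3)$ up to a negligible error. The sum is zero, so $w_j\partial_1H(e_3)$ is negligible. Proposition 2 now gives

$$w_j|\partial_1H(e_3/2)|\le\text{negligible}+w_jA^{M_{j-1}}e^{O(E)}+Aw_j\mathcal Me^{-aM_{j-1}}.$$

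The middle term is at most $\varepsilon e^{O(E)}$, which is negligible. Since $G^3\le2^j$, we have $w_j\mathcal M\le N^{Aj}$, with $A$ independent of $A_0$. For large $A_0$, the last term is therefore at most $1/2$. This contradicts (13). $\square$

Applying Propositions 3 and 4 at successive levels gives the lower bound.

**Theorem 2 (Lower bound for the hierarchy).** *There are constants $A_1,\kappa>0$, depending only on $\beta$ and $C$, with the following property. For small $\varepsilon$ and integers $N,L$ satisfying (6), there are a set $X$ of size (9), a leaf size giving an octree of depth $L$, and a point $x^*\in X$, such that every admissible run satisfies*

$$\inf_u\ \max_{y\in\Gamma_{Q_0}}\Big|K(x^*,y)-\sum_{s\in S_{Q_0}}u_sK(s,y)\Big|\ \ge\ \Big(\frac{N^2}{16C}\Big)^{L-A_1\log b}\varepsilon.\tag{14}$$

*Proof.* We show by downward induction that, for $W\le j\le L$, the skeleton $S_{Q_j}$ contains no point of $T_i$ with $i>j$. This is vacuous for $j=L$.

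Assume it for some $j>W$. The points of $F_j\cup T_{j-1}$ lie in leaves that are children of $Q_{j-1}$ other than $Q_j$. These leaves contain no point of $T_i$ with $i\ge j$. By Proposition 3, the points are retained there and become candidates for $Q_{j-1}$. Proposition 4 leaves at most two points of $T_j$ in $S_{Q_{j-1}}$. Proposition 3 then gives $F_j\cup T_{j-1}\subset S_{Q_{j-1}}$, and case 1 of Proposition 4 removes all of $T_j$. This completes the induction.

The same reasoning retains $F_W$ in its leaves and then in $Q_{W-1},\dots,Q_0$. Case 2 of Proposition 4 removes $T_W$ from $S_{Q_0}$. Hence $h$ vanishes on $S_{Q_0}$.

Take $x^*\in T_L$ with label 1. Then

$$h(x^*)\ge\tfrac12\,2^{-dL}w_L\ge2^{-dW}\Lambda^{L-W}\varepsilon.$$

As in (10), $h$ is the potential of a measure on $\Gamma_{Q_0}$ of total variation at most $A$. Integrating the error in (14) against this measure gives $h(x^*)$ for every $u$. Since $\Lambda>2$ and $W=O(\log b)$, the bound follows for large $A_1$. $\square$

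The infimum in (14) is over all coefficients, so recomputing them for the final skeleton does not repair the error. A single ID applied to all of $X$ has error $O(b\varepsilon)$ by (1). The loss is caused by the nesting.

## 5. Selection of $N$ and $L$

Condition (6) allows a trade between the growth per level and the number of levels.

First take $N=\lceil6C\rceil$ and $L=\lfloor\kappa b/N^3\rfloor$. The set $X$ has $O(\log^3(1/\varepsilon))$ points. By (14), every admissible run has error at least

$$\varepsilon^{1-\gamma},\qquad\gamma=\frac{\kappa\log2}{2N^3}>0,$$

once $\varepsilon$ is small. Adding proxy points cannot prevent this as long as the run remains admissible, because the proof uses only (2).

Next take $N=\lfloor b^{1/7}\rfloor$ and any depth with $L/\log b\to\infty$ and $L=b^{o(1)}$. The largest rank $k$ exceeds $N^2$, since Proposition 3 retains $T_L$ in its leaf. It is at most $|X|=N^{2+o(1)}$ by (9). Combining (3) and (14), the maximum error of every admissible run on $X\times\mathcal Y_{Q_0}$ is

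$$k^{(1+o(1))L}\varepsilon.$$

In this range, the base $k$ in (3) cannot be replaced by $k^{1-\alpha}$ for any fixed $\alpha>0$.

## 6. Conclusion

For a fixed separation ratio and entry bound, the order $\varepsilon\log(1/\varepsilon)$ in the bound of Xing and Chow is optimal. That bound does not extend to the hierarchical construction. Nested IDs can lose a power of $\varepsilon$, and for the depths in Section 5 they can attain the elementary product bound up to a factor $k^{o(L)}$.

The results are asymptotic and use very tight clusters of points, so they are consistent with the mild error growth observed in [3, 4]. They concern far-field compression and do not cover variants that append near-field columns to each ID. The best constant in Theorem 1 and the largest possible exponent $\gamma$ remain undetermined.

## References

[1] P. G. Martinsson, V. Rokhlin, A fast direct solver for boundary integral equations in two dimensions, J. Comput. Phys. 205 (2005) 1–23.

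[2] X. Xing, E. Chow, Error analysis of an accelerated interpolative decomposition for 3D Laplace problems, arXiv:1811.00131.

[3] A. Gillman, P. Young, P. G. Martinsson, A direct solver with $O(N)$ complexity for integral equations on one-dimensional domains, arXiv:1105.5372.

[4] K. L. Ho, L. Greengard, A fast direct solver for structured linear systems by recursive skeletonization, arXiv:1110.3105.

[5] D. Cai, E. Chow, Y. Saad, Y. Xi, SMASH: Structured matrix approximation by separation and hierarchy, arXiv:1705.05443.

[6] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, D. Persson, Quasi-optimal hierarchically semi-separable matrix approximation, arXiv:2505.16937.

[7] D. H. Armitage, Cones on which entire harmonic functions can vanish, Proc. Roy. Irish Acad. Sect. A 92 (1992) 107–110.

[8] D. Mangoubi, A. Weller Weiser, Harmonic functions vanishing on a cone, arXiv:1703.09905.

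[9] M. Gu, S. C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, SIAM J. Sci. Comput. 17 (1996) 848–869.

[10] J. W. S. Cassels, Local Fields, Cambridge University Press, 1986.

[11] B. Bojanov, Y. Xu, On polynomial interpolation of two variables, J. Approx. Theory 120 (2003) 267–282.
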